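\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb R}
\newcommand{\bx}{\mathbf x}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\bS}{\mathbb S}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ind}{ind}

\begin{document}
\title[All Branches from the Teacher in a Leaky ReLU Model]{All Branches Bifurcating from the Teacher in a Shallow Model with Tunable Leaky ReLU}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Using the equivariant gradient degree, J.~Liu found three parameter values at which critical points bifurcate from the teacher in a gradient system derived from a leaky ReLU network of width $k\ge4$. We determine the entire local solution set at all three values, for every $k\ge2$, including the direction, exact isotropy group and Morse index of each branch at the nonzero values. Since the loss is not three times differentiable, the answer differs from that of generic $S_k$-bifurcation theory. At the symmetry-breaking value all branches are subcritical saddles. There are exactly $2^k-2$ of them if and only if $k\le12$. Their number is $(1+O(e^{-ck}))3^k$, and all but an exponentially small fraction have non-maximal isotropy. Nondegeneracy at every width is deduced from the transcendence of $\pi$. We also locate all bifurcation values for an arbitrary teacher with pairwise non-parallel neurons, and show that no real leaky slope attains a nonzero one.
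\end{abstract}
\maketitle

\noindent\textbf{Mathematics Subject Classification:} 37G40, 47J15, 58E07, 68T07.

\medskip
\noindent\textbf{Key Words and Phrases:} Equivariant Bifurcation; Leaky ReLU; Teacher--Student Model; Submaximal Isotropy; Morse Index.

\section{Introduction}
The two-layer teacher--student network with Gaussian input is one of the few nonconvex learning problems whose loss is known in closed form. For ReLU and an orthonormal teacher, this loss has spurious minima \cite{SS}, which come in symmetric families with computable Hessian spectra \cite{AF1,AF2}. At the teacher it is twice continuously differentiable and strongly convex \cite{SYS}; see \cite{Z} for linearly independent teachers. Arjevani and Field \cite{AF1} used the leaky parameter to connect the ReLU network with the linear one. Liu \cite{Liu} then asked which critical points branch off from the teacher as this parameter moves, and later extended his degree method to other architectures \cite{Liu2}. The aim of this paper is to give a complete local answer to his question.

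Let $\sigma_\alpha(a)=\max\{(1-\alpha)a,a\}$, $\alpha\in\R$. For a teacher $v=(v_1,\dots,v_k)$ and a student $u=(u_1,\dots,u_k)$ with neurons in $\R^d$, the loss is
\[
\cF_\alpha(u)=\frac12\,\mathbb E\Big(\sum_i\sigma_\alpha(u_i\cdot\bx)-\sum_i\sigma_\alpha(v_i\cdot\bx)\Big)^2,
\]
where $\bx$ is a standard Gaussian vector. The main case is $d=k$ and $v=v^o:=(e_1,\dots,e_k)$. Put $g(w,w')=|w||w'|(\sin\theta-\theta\cos\theta)$, where $\theta$ is the angle between $w$ and $w'$. For $\lambda\in\R$ let
\begin{gather*}
\cG_\lambda(u)=\sum_{i,j}\Big(\tfrac12f_\lambda(u_i,u_j)-f_\lambda(u_i,v_j)+\tfrac12f_\lambda(v_i,v_j)\Big),\\
f_\lambda(w,w')=\frac{\lambda}{2\pi}g(w,w')+\frac12\,w\cdot w'.
\end{gather*}
This is the normalized family of \cite{AF1}. By \cite[Proposition 4.3]{AF1}, restated in \cite[(2)--(3)]{Liu},
\begin{equation}\label{eq:param}
\cF_\alpha=(2-2\alpha+\alpha^2)\,\cG_{\lambda(\alpha)},\qquad \lambda(\alpha)=\frac{\alpha^2}{2-2\alpha+\alpha^2}\in[0,2].
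\end{equation}
We study the system
\begin{equation}\label{eq:system}
\nabla\cG_\lambda(u)=0,\qquad\lambda\in\R .
\end{equation}
This is the system analyzed in \cite{Liu}: the gradient in formula (6) there is $\nabla\cG_\lambda$, with $\lambda$ written as $\alpha$. We keep the two parameters apart, because only $\lambda\in[0,2]$ comes from an activation function.

For $k\ge4$, Liu computes three critical numbers $0<\lambda_1<\lambda_2$ of \eqref{eq:system}. His Theorem 1 asserts that branches associated with the four isotypic components of $\R^{k\times k}$ emerge there, and that nothing bifurcates at negative parameters or in $(0,1)$. The degree invariants are evaluated for $k=5$. Such invariants give existence of solutions and lower bounds for their isotropy. They do not bound the number of branches from above, and they give neither directions nor Morse indices.

The kernel at $\lambda_1$ is the standard representation of $S_k$. For generic \emph{smooth} problems on this representation, Field and Richardson \cite{FR1,FR2} showed that there are $2^k-2$ branches, all with isotropy $S_p\times S_{k-p}$. For odd $k$, half of them lie on each side of the critical number; see \cite{AF3} for an account motivated by ReLU networks. Equilibria with three distinct coordinates are known in smooth problems as secondary branches \cite{DS}. This theory does not apply to \eqref{eq:system}, because the third-order term of $\cG_\lambda$ at the teacher is not a polynomial. We borrow from it the polar blow-up, which reduces the problem to a function on a sphere, and we compute and analyze the function that arises here.

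Our main result is Theorem \ref{thm:main}. Together with Theorem \ref{thm:general} it gives the following.
\begin{itemize}
\item For every $k\ge2$, all solutions near $(\lambda_1,v^o)$ are classified by explicit equations in one variable. Every branch is a nondegenerate saddle and lies in $\lambda<\lambda_1$. Its isotropy group and Morse index are determined. At $\lambda_2$ there are exactly two branches.
\item For $k\le12$ there are exactly $2^k-2$ branches at $\lambda_1$. For every $k\ge13$ there are further primary branches, with isotropy $S_{n_1}\times S_{n_2}\times S_{n_3}$. The total number is $(1+O(e^{-ck}))3^k$.
\item For any teacher with pairwise non-parallel neurons, every nonzero bifurcation value exceeds $2$. One neighborhood of the teacher is free of other critical points of $\cF_\alpha$ for all $\alpha\neq0$ at once.
\end{itemize}
The last item is elementary, but it changes the reading of \cite[Theorem 1]{Liu}. The solutions detected there at $0$ are minimizers of the linear network, and none emerges on either side of $\alpha=0$. The bifurcations at $\lambda_1$ and $\lambda_2$, both in \cite{Liu} and here, belong to the continuation \eqref{eq:system} of the leaky family beyond $\lambda=2$.

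Section \ref{sec:frame} rewrites the loss and fixes terminology. Section \ref{sec:hess} computes its terms of order two and three. Section \ref{sec:bif} contains the bifurcation theorems and their proofs, and Section \ref{sec:ex} illustrates them for $k=5$. The blow-up, the nondegeneracy argument and one inequality are proved in Appendices \ref{app:A}, \ref{app:B} and \ref{app:C}.

\section{Mathematical Framework}\label{sec:frame}
\subsection{Loss Function and Its Regularity}
Throughout, $k\ge2$ and the teacher neurons are pairwise linearly independent. Write
\[
h=\pi/2,\qquad X=u-v,\qquad TX=X_1+\dots+X_k,
\]
and let $y_i=y_i(X)$ be the component of $X_i$ orthogonal to $v_i$. The arc-cosine formula \cite{CS} gives
\[
K(w,w'):=h\,\mathbb E\big(|w\cdot\bx||w'\cdot\bx|\big)=g(w,w')+h\,w\cdot w'=|w||w'|\,\kappa(\cos\theta),
\]
where $\kappa(t)=\sqrt{1-t^2}+t\arcsin t=1+t^2/2+O(t^4)$. Define
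\[
E(X)=\frac h2\,\mathbb E\Big(\sum_i|u_i\cdot\bx|-\sum_i|v_i\cdot\bx|\Big)^2 .
\]
Then $\cG_0=\frac14|TX|^2$, and for $\lambda\ne0$
\begin{equation}\label{eq:mu}
\cG_\lambda=\frac\lambda{2\pi}\Big(E(X)+\frac\mu2|TX|^2\Big),\qquad \mu=\frac\pi\lambda-h .
\end{equation}

\begin{lemma}\label{le:reg}
Near $0$ one has $E(X)=\frac12\langle HX,X\rangle+\cN(X)$, where $\cN$ is $C^2$, $\nabla\cN(X)=O(|X|^2)$, and
\begin{equation}\label{eq:H}
\langle HX,X\rangle=h\,\mathbb E\Big(\sum_i\operatorname{sgn}(v_i\cdot\bx)\,X_i\cdot\bx\Big)^2
\end{equation}
is positive definite. The limit $C(\xi)=\lim_{s\downarrow0}s^{-3}\cN(s\xi)$ exists for all $\xi$. If $y_i(\xi^0)\ne0$ for all $i$, then near $(0,\xi^0)$ there is a real analytic function $\widetilde\cN(s,\xi)$ with $\cN(s\xi)=s^3\widetilde\cN(s,\xi)$ for $s\ge0$.
\end{lemma}
\begin{proof}
Separating the diagonal terms gives
\begin{equation}\label{eq:split}
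E=\frac h2|X|^2-\sum_ig(u_i,v_i)+\sum_{i\ne j}\Big(\tfrac12K(u_i,u_j)-K(u_i,v_j)+\tfrac12K(v_i,v_j)\Big).
\end{equation}
The last sum is analytic near $X=0$, since its cosines stay in $(-1,1)$. With $\ell_i=u_i\cdot v_i/|v_i|>0$,
\begin{equation}\label{eq:cusp}
g(u_i,v_i)=|v_i|\Big(|y_i|-\ell_i\arctan\frac{|y_i|}{\ell_i}\Big)=|v_i|\,|y_i|^3\Big(\frac1{3\ell_i^2}-\frac{|y_i|^2}{5\ell_i^4}+\cdots\Big),
\end{equation}
which is $|y_i|^3$ times an analytic function. As $E\ge0=E(0)$, all the regularity statements follow. Dominated convergence applied to $s^{-2}E(sX)$ gives \eqref{eq:H}.

If \eqref{eq:H} vanishes, then $\sum_i\operatorname{sgn}(v_i\cdot\bx)X_i=0$ on each chamber cut out by the hyperplanes $v_i^\perp$. These hyperplanes are distinct, so some two chambers are separated by $v_i^\perp$ alone. Subtracting the two identities gives $X_i=0$.
\end{proof}

\subsection{Symmetries and Branches}
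For $d=k$ and $v=v^o$, the function $\cG_\lambda$ is invariant under $S_k\times S_k$, which permutes neurons and coordinates. The isotropy group of $v^o$ is the diagonal subgroup, which we identify with $S_k$. It contains the isotropy group of every nearby point. We write $\mathbf 1=(1,\dots,1)$ and $V_\perp=\{r\in\R^k:\sum r_i=0\}$.

A solution $(\lambda,u)$ of \eqref{eq:system} is \emph{nontrivial} if $u\ne v$. We call $\lambda_0$ a \emph{bifurcation value} if $(\lambda_0,v)$ is a limit of nontrivial solutions. A \emph{branch} is a real analytic arc $(\lambda(s),u(s))$, $0\le s<s_0$, that starts at $(\lambda_0,v)$ and consists of nontrivial solutions for $s>0$. Thus a curve passing through $(\lambda_0,v)$ counts as two branches, as in \cite{AF3}. The Morse index, written $\ind$, counts negative eigenvalues of the Hessian. The symbol $\chi(\cdot)$ is $1$ if the enclosed statement holds and $0$ otherwise.

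\section{Hessian and Third-Order Term at the Teacher}\label{sec:hess}
\subsection{General Form of the Hessian}
By \eqref{eq:mu}, for $\lambda\ne0$ system \eqref{eq:system} reads
\begin{equation}\label{eq:L}
L_\mu X+\nabla\cN(X)=0,\qquad L_\mu=H+\mu T^*T .
\end{equation}
Let $m_1,\dots,m_d$ be the eigenvalues of the $d\times d$ matrix $M=TH^{-1}T^*$. In the factorization
\begin{equation}\label{eq:factor}
L_\mu=H^{1/2}\big(I+\mu H^{-1/2}T^*TH^{-1/2}\big)H^{1/2}
\end{equation}
the middle factor has eigenvalues $1+\mu m_j$ and $1$. So $L_\mu$ is singular exactly for $\mu=-1/m_j$, and its kernel is then $H^{-1}T^*\ker(M-m_j)$.

\begin{lemma}\label{le:m}
One has $m_j>1/h$ for all $j$.
\end{lemma}
\begin{proof}
For $z\neq0$ we have $z\cdot Mz=\max_X\big(2z\cdot TX-\langle HX,X\rangle\big)$, and the maximizer is unique. By \eqref{eq:H}, each of the $k\ge2$ vectors $X$ with one block $z/h$ and the other blocks zero gives the value $|z|^2/h$. Hence the maximum is larger.
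\end{proof}

\subsection{Expansion at the Orthonormal Teacher}
Let $d\ge k$ and $v_i=e_i$. Write $X_i=\delta_ie_i+y_i$ and $y_{ij}=y_i\cdot e_j$. All summation indices run from $1$ to $k$.

\begin{lemma}\label{le:exp}
One has
\begin{align}
\langle HX,X\rangle&=h|X|^2+\sum_{i\ne j}(\delta_i\delta_j+y_{ij}y_{ji}),\label{eq:quad}\\
C(X)&=\frac12\sum_{i\ne j}\delta_i\big(|y_j|^2+y_{ji}^2\big)+\sum_{i\ne j}y_{ij}\,(y_i\cdot y_j)-\frac13\sum_i|y_i|^3.\label{eq:cubic}
\end{align}
\end{lemma}
\begin{proof}
By the expansion of $\kappa$, the last sum in \eqref{eq:split} equals
\[
\sum_{i\ne j}\Big(\frac{(|u_i|-1)(|u_j|-1)}2+\frac{(u_i\cdot u_j)^2}{4|u_i||u_j|}-\frac{y_{ij}^2}{2|u_i|}\Big)+O(|X|^4).
\]
Substitute $|u_i|=1+\delta_i+\frac12|y_i|^2+O(|X|^3)$ and
\[
u_i\cdot u_j=y_{ij}+y_{ji}+\delta_iy_{ji}+\delta_jy_{ij}+y_i\cdot y_j .
\]
The quadratic terms give \eqref{eq:quad}. The cubic terms of the three summands are, in order,
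\[
\frac12\sum_{i\ne j}\delta_i|y_j|^2,\qquad
\sum_{i\ne j}\Big(y_{ij}\,(y_i\cdot y_j)+\frac{\delta_i}2(y_{ji}^2-y_{ij}^2)\Big),\qquad
\frac12\sum_{i\ne j}\delta_iy_{ij}^2 .
\]
The last term of \eqref{eq:cubic} comes from \eqref{eq:cusp}.
\end{proof}

For $r\in V_\perp$ define $\xi(r)\in(\R^k)^k$, and define $\xi^o\in(\R^k)^k$, by
\begin{align*}
\xi(r):&\quad \delta_i=(h+1)r_i,\qquad y_{ij}=hr_j-r_i\quad(i\ne j),\\
\xi^o:&\quad \delta_i=\delta_o:=\frac{h+1}{h+k-1},\qquad y_{ij}=1\quad(i\ne j).
\end{align*}
From \eqref{eq:quad},
\begin{align*}
H\xi(r)&=(h^2-1)T^*r,& T\xi(r)&=(kh+2)r,\\
H\xi^o&=(h+1)T^*\mathbf 1,& T\xi^o&=(\delta_o+k-1)\mathbf 1,
\end{align*}
and $HT^*\zeta=hT^*\zeta$ for $\zeta\perp\R^k$. So the eigenvalues of $M$ on $V_\perp$, $(\R^k)^\perp$ and $\R\mathbf 1$ are
\[
\frac{kh+2}{h^2-1}>\frac kh>\frac{\delta_o+k-1}{h+1}.
\]
The corresponding values $\lambda=\pi/(h-1/m_j)$ are
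\begin{equation}\label{eq:crit}
\lambda_1=\frac{\pi(kh+2)}{(k-1)h^2+2h+1}\ <\ \frac{2k}{k-1}\ <\ \lambda_2=\frac{\pi(kh+k^2-2k+2)}{(k-1)(h^2+(k-2)h-1)} .
\end{equation}
The middle one occurs only if $d>k$. The other two are the numbers found in \cite{Liu}, and their kernels are $\xi(V_\perp)$ and $\R\xi^o$.

\subsection{The Reduced Function}
Put $\omega=h-1$ and
\begin{equation}\label{eq:const}
A=\tfrac32\omega(2+2\omega-\omega^2)\,k+6\omega^3,\quad B=k-\omega^2,\quad R=\frac{\sqrt B}h,\quad \eps=\frac A{B^{3/2}} .
\end{equation}
Numerically, $A=(2.41085\ldots)k+1.11582\ldots$ and $B=k-0.32580\ldots$. Thus $R$ increases with $k$, and $\eps$ decreases to $0$. Define
\[
\bS=\{x\in V_\perp:|x|=R\},\qquad \Psi(x)=\frac13\sum_i\Big((1+x_i^2)^{3/2}-\eps x_i^3\Big).
\]

\begin{lemma}\label{le:red}
For $r\in V_\perp\setminus\{0\}$, all $y_i(\xi(r))$ are nonzero. For $x\in\bS$,
\[
C\big(\xi(x/\sqrt B)\big)=-\Psi(x)<0 .
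\]
Moreover, $C(-\xi^o)<0<C(\xi^o)$.
\end{lemma}
\begin{proof}
Let $X=\xi(r)$ and $\Pi=\sum r_i^3$. Then
\[
|y_i|^2=h^2|r|^2+Br_i^2>0,\qquad \sum_{j\ne i}y_{ji}^2=|r|^2+(kh^2-\omega^2)r_i^2 .
\]
As $\sum\delta_i=0$, the first term of \eqref{eq:cubic} is
\[
\tfrac12(h+1)(-B+kh^2-\omega^2)\Pi=\tfrac12k\omega(\omega+2)^2\Pi .
\]
The second term is the sum of $(hr_j-r_i)(hr_l-r_i)(hr_l-r_j)$ over distinct $i,j,l$. This product has no pure cubes. Its coefficient of $r_ir_jr_l$ is $-h\omega$, and its other coefficients add up to $\omega^3+h\omega$. Over distinct triples, $\sum r_ir_jr_l=2\Pi$ and $\sum r_i^2r_j=-(k-2)\Pi$. So the second term is $\big(2\omega^3-k\omega(\omega^2+\omega+1)\big)\Pi$. Altogether,
\[
3C(\xi(r))=A\sum_ir_i^3-\sum_i\big(h^2|r|^2+Br_i^2\big)^{3/2}.
\]
This is negative, because $(h^2+B)^{3/2}>(k+2)^{3/2}\ge3k+2>A$. For $r=x/\sqrt B$ it equals $-3\Psi(x)$. Finally, \eqref{eq:cubic} gives
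\[
3C(\pm\xi^o)=k(k-1)\Big(\pm\big(3(k-2)+\tfrac32k\delta_o\big)-\sqrt{k-1}\Big).
\]
The signs follow from $3(k-2)>\sqrt{k-1}$ for $k\ge3$, and from $\delta_o=1$ for $k=2$.
\end{proof}

\section{Critical Sets and Bifurcation Results}\label{sec:bif}
\subsection{Critical Set for an Arbitrary Teacher}
We use the following classical fact, which is the finite-dimensional case of the spectral flow theorem in \cite{PW}. Suppose a continuous path of $C^2$ functions has a common critical point, which is nondegenerate at both ends of the path, with different Morse indices. Then the path contains a bifurcation value.

\begin{theorem}\label{thm:general}
Let $k\ge2$ and let $v_1,\dots,v_k\in\R^d$ be pairwise linearly independent.
\begin{enumerate}
\item[i)] The bifurcation values of \eqref{eq:system} are exactly $0$ and the numbers $\pi/(h-1/m_j)$, $1\le j\le d$. The latter all lie in $(2,\infty)$.
\item[ii)] There is a neighborhood $U$ of $v$ in which $v$ is the only critical point of $\cG_\lambda$, for all $\lambda\in(-\infty,2]\setminus\{0\}$. In particular, this holds for $\cF_\alpha$ for all $\alpha\ne0$. For $\lambda=0$ the critical points form the affine space $\sum u_i=\sum v_i$.
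\end{enumerate}
\end{theorem}
\begin{proof}
If $0<\lambda\le2$, then $\mu\ge0$ and $1+\mu m_j\ge1$. If $\lambda<0$, then $\mu<-h$ and $1+\mu m_j<1-hm_j<0$ by Lemma \ref{le:m}. By \eqref{eq:factor}, $\|L_\mu^{-1}\|$ is bounded uniformly over these $\lambda$. So a small solution of \eqref{eq:L} satisfies $|X|\le c|X|^2$, with $c$ independent of $\lambda$. Together with \eqref{eq:param} and $\cG_0=\frac14|TX|^2$, this proves ii). It also shows that $0$ is a bifurcation value.

The same estimate excludes bifurcation wherever $L_\mu$ is invertible. At $\mu=-1/m_j$ the index of $L_\mu$ changes, by \eqref{eq:factor}, so bifurcation occurs. Finally, $0<h-1/m_j<h$ by Lemma \ref{le:m}.
\end{proof}

\subsection{Critical Points of the Reduced Function}\label{sec:sphere}
The next proposition, proved in Appendix \ref{app:A}, converts critical points of $C$ on a sphere into branches. Note that $T$ is injective on $\ker L_\mu$, because $H$ is invertible.

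\begin{proposition}\label{pr:blow}
Let $\lambda_0\neq0$ be a bifurcation value, let $\mu_0=\pi/\lambda_0-h$ and $Z=\ker L_{\mu_0}$. Fix $\varrho>0$ and put $\Sigma=\{\xi\in Z:|T\xi|=\varrho\}$. Assume that $C$ and all $y_i$ are nowhere zero on $\Sigma$, and that all critical points of $C|_\Sigma$ are nondegenerate. Then the nontrivial solutions near $(\lambda_0,v)$ form branches
\[
u=v+s\xi+O(s^2),\qquad \lambda=\lambda_0+\frac{3\lambda_0^2\,C(\xi)}{\pi\varrho^2}\,s+O(s^2),
\]
exactly one for each critical point $\xi$ of $C|_\Sigma$. For $s>0$ the branches are disjoint, and $u$ is a nondegenerate critical point of index
\[
\ind L_{\mu_0}+\chi\big(C(\xi)<0\big)+\ind_\xi(C|_\Sigma).
\]
In any finite orthogonal group of symmetries of the family $\cG_\lambda$ that fixes $v$, the points $u$ and $\xi$ have the same isotropy group.
\end{proposition}

By Lemma \ref{le:red}, at $\lambda_1$ we must find the critical points of $\Psi|_\bS$. Let
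\[
\phi(t)=t\sqrt{1+t^2},\qquad\text{so that}\quad \phi'(t)=\frac{1+2t^2}{\sqrt{1+t^2}},\quad \phi'''(t)=\frac3{(1+t^2)^{5/2}},\quad|\phi''|<2 .
\]
Square brackets denote divided differences. By the Hermite--Genocchi formula, $\phi[t_1,t_2,t_3]$ is half the mean of $\phi''$ over the convex combinations of $t_1,t_2,t_3$. Hence it is smooth and odd on $\R^3$, strictly increasing in each variable, and takes values in $(-1,1)$.

A point $x\in\bS$ is critical if and only if there are multipliers $\beta,\gamma$ such that every $x_i$ is a zero of
\[
P(t)=\phi(t)-\eps t^2-\beta t-\gamma .
\]
The Hessian of $\Psi|_\bS$ is then the form $\sum_iP'(x_i)\zeta_i^2$ on $\{\zeta\in V_\perp:\zeta\cdot x=0\}$. Since $P'''>0$, the function $P$ has at most three zeros, counted with multiplicity. So the coordinates of $x$ take two or three values.

\medskip\noindent\emph{Two values.} For some $1\le p\le k-1$, the point $x$ has $k-p$ coordinates equal to $a_p$ and $p$ coordinates equal to $b_p$, where
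\[
a_p=-R\sqrt{\frac p{k(k-p)}},\qquad b_p=R\sqrt{\frac{k-p}{kp}} .
\]
There are $2^k-2$ such points. All are critical, with
\[
P(t)=(t-a_p)(t-b_p)\big(\phi[a_p,b_p,t]-\eps\big).
\]
The tangent space consists of the vectors with sum zero on each of the two blocks. So the Hessian has the eigenvalues
\begin{equation}\label{eq:two}
(b_p-a_p)\big(\eps-\phi[a_p,a_p,b_p]\big),\qquad (b_p-a_p)\big(\phi[a_p,b_p,b_p]-\eps\big),
\end{equation}
with multiplicities $k-p-1$ and $p-1$.

\medskip\noindent\emph{Three values.} Let the values $t_1<t_2<t_3$ have multiplicities $n=(n_1,n_2,n_3)$, where $n_i\ge1$ and $\sum n_i=k$. Then $t=(t_1,t_2,t_3)$ lies on the elliptic arc
\[
\Gamma_n=\Big\{t_1<t_2<t_3:\ \sum n_it_i=0,\ \sum n_it_i^2=R^2\Big\}.
\]
The point $x$ is critical if and only if $\phi(t)-\eps t^2$ agrees with an affine function at the three values, that is, if and only if $t$ belongs to
\begin{equation}\label{eq:Z}
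\cZ_n=\{t\in\Gamma_n:\ \phi[t_1,t_2,t_3]=\eps\}.
\end{equation}
The vector field
\[
\dot t=\Big(\frac{t_3-t_2}{n_1},\frac{t_1-t_3}{n_2},\frac{t_2-t_1}{n_3}\Big)
\]
is tangent to $\Gamma_n$, and $\dot t_2<0$. So $t_2$ is a coordinate on $\Gamma_n$. Let $D_n(t)$ be the derivative of $\phi[t_1,t_2,t_3]$ along $\Gamma_n$ in this coordinate. With $W=(t_2-t_1)(t_3-t_1)(t_3-t_2)>0$, the derivative of $\Psi$ along the field is $W\cdot(\phi[t_1,t_2,t_3]-\eps)$.

At a critical point the zeros of $P$ are simple, so $P'(t_1),P'(t_3)>0>P'(t_2)$. The tangent space splits, orthogonally for the Hessian, into the zero-sum vectors of each block and the line given by $\dot t$. On the former, the eigenvalues are $P'(t_i)$, with multiplicities $n_i-1$. On $\dot t$ the Hessian takes the value
\begin{equation}\label{eq:Q}
Q=\sum_{i=1}^3\frac{P'(t_i)}{n_i}(t_j-t_l)^2=W\,\dot t_2\,D_n(t),\qquad\{i,j,l\}=\{1,2,3\}.
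\end{equation}

There is no free parameter with which to make these critical points nondegenerate. The next proposition, proved in Appendix \ref{app:B}, shows that they always are.

\begin{proposition}\label{pr:morse}
For every $k\ge2$, the numbers \eqref{eq:two} are nonzero, and $Q\ne0$ at each point of each $\cZ_n$. Hence $\Psi|_\bS$ is a Morse function.
\end{proposition}

The threshold width comes from one comparison point. We have $\phi(\sqrt2)=\sqrt6$, $\phi'(\sqrt2)=5/\sqrt3$ and $\phi(-\sqrt2/5)=-3\sqrt6/25$, so
\begin{equation}\label{eq:compare}
\phi\big[-\tfrac{\sqrt2}5,\sqrt2,\sqrt2\big]=\frac{11\sqrt6}{36}=0.748\ldots
\end{equation}
The following bound is proved in Appendix \ref{app:C}.

\begin{lemma}\label{le:ineq}
Let $\bar t=(t_2+t_3)/2$. If $\bar t\le\sqrt2$ and $t_1\le\min\{0,-\bar t/5\}$, then $\phi[t_1,t_2,t_3]<3/4$.
\end{lemma}

\subsection{All Branches for Any Number of Neurons}
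\begin{theorem}\label{thm:main}
Let $d=k\ge2$ and $v=v^o$. The bifurcation values of \eqref{eq:system} are $0$, $\lambda_1$ and $\lambda_2$, where $2<\lambda_1<\lambda_2$.
\begin{enumerate}
\item[i)] Near $(0,v^o)$, the nontrivial solutions are the pairs $(0,u)$ with $\sum u_i=\mathbf 1$ and $u\ne v^o$.
\item[ii)] Near $(\lambda_1,v^o)$, the nontrivial solutions form exactly
\begin{equation}\label{eq:count}
N_k=2^k-2+\sum_{\substack{n_1+n_2+n_3=k\\ n_i\ge1}}\frac{k!}{n_1!\,n_2!\,n_3!}\,\#\cZ_n
\end{equation}
branches. All lie in $\lambda<\lambda_1$ and consist of nondegenerate saddles. There is one branch in the direction $\xi(x)$ for each $x\in\bS$ of the following two kinds.
\begin{enumerate}
\item[a)] The coordinates of $x$ take the values $a_p,b_p$. The isotropy group is $S_{k-p}\times S_p$, and the index is
\[
1+(k-p-1)\,\chi\big(\phi[a_p,a_p,b_p]<\eps\big)+(p-1)\,\chi\big(\phi[a_p,b_p,b_p]>\eps\big).
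\]
\item[b)] The coordinates of $x$ take the values $t\in\cZ_n$ with multiplicities $n$. The isotropy group is $S_{n_1}\times S_{n_2}\times S_{n_3}$, and the index is $n_1+n_3-1+\chi(D_n(t)<0)$.
\end{enumerate}
\item[iii)] If $k\le12$, there are no branches of kind b). Then $N_k=2^k-2$, and the index in a) is $k-p$. For every $k\ge13$ there are branches of kind b) with isotropy group $S_{k-2}$.
\item[iv)] There is $c>0$ such that $N_k=(1+O(e^{-ck}))\,3^k$ as $k\to\infty$. The number of $S_k$-orbits of branches is of exact order $k^2$.
\item[v)] Near $(\lambda_2,v^o)$, the nontrivial solutions form exactly two branches, both nondegenerate and with isotropy group $S_k$. One has direction $\xi^o$, lies in $\lambda>\lambda_2$ and has index $k-1$. The other has direction $-\xi^o$, lies in $\lambda<\lambda_2$ and has index $k$.
\end{enumerate}
\end{theorem}
\begin{proof}
The list of values and part i) follow from Theorem \ref{thm:general} and \eqref{eq:crit}.

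\smallskip
ii) The equivariant linear map $x\mapsto\xi(x/\sqrt B)$ takes $\bS$ onto $\Sigma$, with $\varrho=(kh+2)/h$. Lemma \ref{le:red} and Proposition \ref{pr:morse} verify the hypotheses of Proposition \ref{pr:blow}. Here $\ind L_{\mu_0}=0$ and $C=-\Psi<0$. So each branch lies in $\lambda<\lambda_1$, and its index is one plus the number of positive eigenvalues of the Hessian of $\Psi|_\bS$. The critical points and these eigenvalues were found in Section \ref{sec:sphere}.

\smallskip
iii) From \eqref{eq:const},
\[
k=12:\ \ R^2=4.73\ldots,\ \eps=0.753\ldots;\qquad k=13:\ \ R^2=5.13\ldots,\ \eps=0.719\ldots
\]
For $k=2$ there is nothing to prove. Let $3\le k\le12$, so that $\eps>3/4$. Take $x\in\bS$. Let $t_1<0$ be its smallest coordinate, and let $t_2,t_3$ be its coordinates at any two other positions. Since $x\in V_\perp$, the Cauchy--Schwarz inequality gives
\[
\bar t^{\,2}\le R^2\,\frac{k-2}{2k}<4.8\cdot\frac5{12}=2 .
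\]
Also, $t_1$ is at most the mean $-2\bar t/(k-2)$ of the $k-2$ coordinates that remain after deleting $t_2$ and $t_3$. Hence $t_1\le\min\{0,-\bar t/5\}$, and Lemma \ref{le:ineq} gives $\phi[t_1,t_2,t_3]<\eps$. So all $\cZ_n$ are empty. Likewise $\phi[a_p,a_p,b_p]<\eps$ if $k-p\ge2$, and $\phi[a_p,b_p,b_p]<\eps$ if $p\ge2$. The index in a) is therefore $k-p$.

Now let $k\ge13$. Then $b_2^2>5\cdot\frac{11}{26}>2$ and $a_2^2<2/(11h^2)<2/25$. Monotonicity and \eqref{eq:compare} give $\phi[a_2,b_2,b_2]>\eps$. The number $\eps'=\phi[a_1,a_1,b_1]$ differs from $\eps$ by Proposition \ref{pr:morse}. If $\eps'<\eps$, consider $\Gamma_{(k-2,1,1)}$, whose ends are $(a_1,a_1,b_1)$ and $(a_2,b_2,b_2)$. If $\eps'>\eps$, consider $\Gamma_{(1,k-2,1)}$, whose ends are $(a_1,a_1,b_1)$ and $(-b_1,-a_1,-a_1)$, where the divided difference is $\eps'$ and $-\eps'$. In either case the divided difference crosses $\eps$ on the arc. This gives a branch with isotropy group $S_{k-2}$.

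\smallskip
iv) Put $c_i=\sqrt{1+t_i^2}$. A point of $\cZ_n$ gives a solution $(t_i,c_i)_{i\le3}$ of six polynomial equations: the two defining $\Gamma_n$, the three equations $c_i^2=1+t_i^2$, and the cubic equation $W\cdot(\phi[t_1,t_2,t_3]-\eps)=0$. This solution is nonsingular, because $c_i\ne0$ and $D_n(t)\ne0$. B\'ezout's theorem gives $\#\cZ_n\le48$.

Suppose $t_1+t_2+t_3=0$. Then $t_i^2-t_j^2=-t_l(t_i-t_j)$, and so
\begin{equation}\label{eq:balanced}
\phi[t_1,t_2,t_3]=t_1t_2t_3\sum_i\frac{c_i}{(c_i^2-c_j^2)(c_i^2-c_l^2)}=\frac{-t_1t_2t_3}{(c_1+c_2)(c_1+c_3)(c_2+c_3)} .
\end{equation}
The outer equality extends by continuity to the whole plane.

The closure of $\Gamma_n$ is parametrized by $(t_2-t_1)/(t_3-t_1)\in[0,1]$. This parametrization depends smoothly on $n/k$ and $R^2/k$, regarded as positive real parameters. As $k\to\infty$, we have $R^2/k\to h^{-2}$ and $\eps\to0$. For $n/k=(\frac13,\frac13,\frac13)$, the function \eqref{eq:balanced} has exactly one zero on the closed arc, namely $t_2=0$, since $t_1<0<t_3$ there. This zero is interior and simple, so the property survives $C^1$-small perturbations. Hence there is $\eta\in(0,\frac13)$ such that, for all large $k$,
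\[
\#\cZ_n=1\quad\text{whenever}\quad\max_i|n_i/k-\tfrac13|\le\eta .
\]
By Hoeffding's inequality, at most $6e^{-2\eta^2k}3^k$ of the maps $\{1,\dots,k\}\to\{1,2,3\}$ have fiber sizes violating this condition. So \eqref{eq:count} gives
\[
|N_k-3^k|\le2^k+288\,e^{-2\eta^2k}3^k .
\]
The number of orbits is $k-1+\sum_n\#\cZ_n$, which lies between two positive multiples of $k^2$.

\smallskip
v) Apply Proposition \ref{pr:blow} with $\Sigma=\{\pm\xi^o\}$. Here $\ind L_{\mu_0}=k-1$, and Lemma \ref{le:red} gives the signs of $C$.
\end{proof}

The classification extends to inputs of higher dimension.

\begin{corollary}
Let $d>k\ge2$ and $v_i=e_i$. Near $(\lambda_1,v)$ and $(\lambda_2,v)$, the solutions of \eqref{eq:system} are exactly those for $d=k$. The only additional bifurcation value is $2k/(k-1)$. The nontrivial solutions near it form the $O(d-k)$-orbit of a single branch, which is fixed by $S_k$ and lies in $\lambda<2k/(k-1)$.
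\end{corollary}
\begin{proof}
The values are given by Theorem \ref{thm:general} and \eqref{eq:crit}. Apply the implicit function theorem to the $Z^\perp$-component of \eqref{eq:L}. It shows that a nearby solution $X$ is determined by $\mu$ and its component in $Z$. So $X$ is fixed by each element of $S_k\times O(d-k)$ that fixes this component. Conversely, a critical point of the restriction of $\cG_\lambda$ to a fixed-point space is critical.

At $\lambda_1$ and $\lambda_2$, this forces $X\in(\R^k)^k$. At $2k/(k-1)$ we have $Z=\{T^*\zeta:\zeta\perp\R^k\}$. So $X$ is fixed by $S_k$, and lies in $(\R^{k+1})^k$ after applying an element of $O(d-k)$. For $d=k+1$, formula \eqref{eq:cubic} gives $C(T^*\zeta)=-k|\zeta|^3/3$. Proposition \ref{pr:blow} then yields two branches in $\lambda<2k/(k-1)$, which are exchanged by the reflection in $O(1)$.
\end{proof}

\section{Example}\label{sec:ex}
Take $k=5$, the case worked out in \cite{Liu}. Then $\lambda_1\approx2.209$ and $\lambda_2\approx3.159$. The complete list of branches at $\lambda_1$ is as follows.
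\begin{center}
\smallskip
\begin{tabular}{|c|c|c|c|c|}
\hline
$p$ & direction of $x$ & isotropy & number & index\\\hline
1 & $(4,-1,-1,-1,-1)$ & $S_4$ & 5 & 4\\
2 & $(3,3,-2,-2,-2)$ & $S_2\times S_3$ & 10 & 3\\
3 & $(2,2,2,-3,-3)$ & $S_3\times S_2$ & 10 & 2\\
4 & $(1,1,1,1,-4)$ & $S_4$ & 5 & 1\\\hline
\end{tabular}
\smallskip
\end{center}
All $30$ branches lie in $\lambda<\lambda_1$, whereas a generic smooth problem has $15$ on each side. The Brouwer degree gives a consistency check for every $k\le12$. Just below $\lambda_1$, the teacher and the branches contribute
\[
1+\sum_{p=1}^{k-1}\binom kp(-1)^{k-p}=(-1)^{k-1}.
\]
This equals the degree of the teacher alone just above $\lambda_1$, where its index is $k-1$.

\section{Future Work}
Our results are local, and the neighborhoods depend on $k$. Since $\lambda_1-2=O(1/k)$ and all branches at $\lambda_1$ start towards smaller $\lambda$, one may ask whether any of them reaches $\lambda\le2$, where it would give critical points of an actual network. We do not decide this. For $k\ge13$, formula \eqref{eq:count} involves the root counts of the scalar equations \eqref{eq:Z}. We have no closed form for these counts, and we have not estimated the constant $c$ in Theorem \ref{thm:main}.

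\appendix
\section{Blow-up at a Critical Number}\label{app:A}
\begin{proof}[Proof of Proposition \ref{pr:blow}]
Write $L=L_{\mu_0}$. For $s>0$ substitute
\[
X=s(\xi+s\eta),\qquad\mu=\mu_0+s\nu,\qquad(\xi,\nu,\eta)\in\Sigma\times\R\times Z^\perp .
\]
After division by $s^2$, equation \eqref{eq:L} becomes
\begin{equation}\label{eq:blow}
L\eta+\nu T^*T(\xi+s\eta)+\nabla_\xi\widetilde\cN(s,\xi+s\eta)=0 .
\end{equation}
By Lemma \ref{le:reg} this equation is analytic near $s=0$. At $s=0$ it reads $L\eta+\nu T^*T\xi+\nabla C(\xi)=0$. Its $Z$-component says that $\xi$ is critical for $C|_\Sigma$ and, by Euler's identity, that $\nu=-3C(\xi)/\varrho^2$. Its $Z^\perp$-component then determines $\eta$.

\emph{Existence.} At such a solution, let $\mathcal Q$ be the bilinear form of $\nu T^*T+\nabla^2C(\xi)$ restricted to $Z$. On the tangent space of $\Sigma$ it is the Hessian of $C|_\Sigma$. By homogeneity, $\xi$ is $\mathcal Q$-orthogonal to this space and $\mathcal Q(\xi,\xi)=3C(\xi)$. A vector in the kernel of the linearization of \eqref{eq:blow} at $s=0$ satisfies
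\[
L\dot\eta+\dot\nu\,T^*T\xi+\big(\nu T^*T+\nabla^2C(\xi)\big)\dot\xi=0 .
\]
Pairing with tangent vectors of $\Sigma$ gives $\dot\xi=0$. Pairing with $\xi$ gives $\dot\nu=0$, and then $\dot\eta=0$. The implicit function theorem yields a locally unique analytic solution $(\xi,\nu,\eta)(s)$. The formula for $\lambda$ follows from $d\lambda/d\mu=-\lambda^2/\pi$. The critical points of $C|_\Sigma$ are finite in number, and $X$ determines $s$ and $\xi(s)$. So the branches are disjoint for small $s>0$.

\emph{Completeness.} Let nontrivial solutions $(\mu,X)$ tend to $(\mu_0,0)$, and write $X=X'+X''\in Z\oplus Z^\perp$. The $Z^\perp$-component of \eqref{eq:L} gives
\[
|X''|=O\big((|\mu-\mu_0|+|X|)\,|X|\big)=o(|X|).
\]
Hence $X'=s\xi$, with $\xi\in\Sigma$ and $s$ comparable to $|X|$. Pairing \eqref{eq:L} with $X'$ gives $(\mu-\mu_0)s^2(\varrho^2+o(1))=O(s^3)$. So $\mu-\mu_0=O(s)$ and $X''=O(s^2)$. Thus $(\xi,\nu,\eta)$ stays bounded, and each limit point solves \eqref{eq:blow} at $s=0$. By local uniqueness, the solutions eventually lie on the branches already found.

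\emph{Index and isotropy.} Along a branch, the Hessian of $\cG_\lambda$ is a positive multiple of
\[
L+s\big(\nu T^*T+\nabla^2C(\xi)\big)+O(s^2).
\]
Its $Z^\perp$-block is invertible with index $\ind L$, and the Schur complement of this block is $s\mathcal Q+O(s^2)$. This gives nondegeneracy and the index. A symmetry fixing $\xi(0)$ fixes the branch, by uniqueness. A symmetry fixing $X(s)$ fixes $\xi(s)$. For small $s$ it then fixes $\xi(0)$, because the group is finite.
\end{proof}

\section{Nondegeneracy at Every Width}\label{app:B}
\begin{proof}[Proof of Proposition \ref{pr:morse}]
By Lindemann's theorem $h$ is transcendental. So $\mathbb Q(\sqrt k)(h)$ is a field of rational functions in $h$. The order of vanishing at $h=1+\sqrt k$ defines a non-archimedean absolute value on it, trivial on $\mathbb Q(\sqrt k)$. A non-archimedean absolute value extends to any larger field: use the Gauss norm on a transcendence basis, and then extend algebraically. Fix an extension $|\cdot|_*$ to $\R$, and call $|a|_*$ the \emph{size} of $a$. Nonzero algebraic numbers have size $1$.

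As a polynomial in $h$, $B$ vanishes at $1+\sqrt k$. There $A$ takes the value $\frac32k^{3/2}(6+2\sqrt k-k)$, which is nonzero because $k\ne8+2\sqrt7$. Therefore
\[
\rho:=|R|_*<1,\qquad|\eps|_*=\rho^{-3}.
\]
From the formulas for $\phi$ and $\phi'$,
\begin{equation}\label{eq:size}
|\phi(t)|_*\le|t|_*\max\{1,|t|_*\},\qquad |\phi'(t)|_*=1\ \text{ if }|t|_*<1 .
\end{equation}

\emph{Two values.} The numbers $a_p$, $b_p$ and $b_p-a_p$ are nonzero algebraic multiples of $R$, so they have size $\rho$. By \eqref{eq:size}, both $\phi[a_p,a_p,b_p]$ and $\phi[a_p,b_p,b_p]$ have size at most $\rho^{-1}$. Neither can equal $\eps$.

\emph{Three values.} Let $t\in\cZ_n$ and $\Omega=\max_i|t_i|_*$. The equation $\sum n_it_i^2=R^2$ gives $\Omega\ge\rho$. Since $kt_i=\sum_jn_j(t_i-t_j)$, the largest size of a difference $t_i-t_j$ is $\Omega$. By the ultrametric inequality, at least two of the three differences have this size. If all three did, then
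\[
\eps=\sum_i\frac{\phi(t_i)}{(t_i-t_j)(t_i-t_l)}
\]
would have size at most $\max\{\Omega^{-1},1\}\le\rho^{-1}$, which is false.

The sum defining $Q$ is symmetric in the pairs $(t_i,n_i)$. So we may drop the ordering and relabel them so that
\[
|t_1-t_2|_*<\Omega=|t_1-t_3|_*=|t_2-t_3|_* .
\]
In the identity $kR^2=\sum_{i<j}n_in_j(t_i-t_j)^2$, the right side is $n_3(n_1+n_2)(t_1-t_3)^2$ plus terms of size less than $\Omega^2$. Hence $\Omega=\rho$.

By \eqref{eq:size}, the numbers $\phi'(t_i)$, $\phi[t_1,t_3]$ and $\phi[t_2,t_3]$ now have size at most $1$. From $\eps(t_3-t_1)=\phi[t_2,t_3]-\phi[t_1,t_2]$ we get $|\phi[t_1,t_2]|_*=\rho^{-2}$. The equations $P(t_i)=P(t_j)=0$ give
\[
P'(t_i)=\phi'(t_i)-\phi[t_i,t_j]-\eps(t_i-t_j)\qquad(i\ne j).
\]
So $P'(t_1)$ and $P'(t_2)$ both equal $-\phi[t_1,t_2]$ up to terms of size less than $\rho^{-2}$, and $|P'(t_3)|_*\le\rho^{-2}$. Substituting in \eqref{eq:Q},
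\[
Q=-\Big(\frac1{n_1}+\frac1{n_2}\Big)\phi[t_1,t_2]\,(t_1-t_3)^2+(\text{terms of size less than }1).
\]
The first term has size $1$. Thus $|Q|_*=1$, and $Q\ne0$.
\end{proof}

\section{A Bound for the Divided Difference}\label{app:C}
\begin{proof}[Proof of Lemma \ref{le:ineq}]
Let $\Delta=\phi[t_1,t_2,t_3]\in(-1,1)$, and write $t_i=\sinh\tau_i$ and $z_i=e^{\tau_i}$. Assume first that the $t_i$ are distinct. Then they are zeros of some function $\phi(t)-\Delta t^2-\beta t-\gamma$. Substituting $t=(z-z^{-1})/2$ shows that $z_1,z_2,z_3$ are roots of
\[
(1-\Delta)z^4-2\beta z^3+(2\Delta-4\gamma)z^2+2\beta z-(1+\Delta).
\]
Let $s_1,s_2,s_3$ be the elementary symmetric functions of $z_1,z_2,z_3$. The coefficients of $z^3$ and $z$ are opposite, so the fourth root is $-(s_1+s_3)/(1+s_2)$. Taking the product of the roots gives
\begin{equation}\label{eq:closed}
\frac{1+\Delta}{1-\Delta}=\frac{s_3(s_1+s_3)}{1+s_2}=e^{2\tau}J(z_1,q),\qquad J(z,q)=\frac{z(z+q)}{1+zq},
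\end{equation}
where $\tau=(\tau_2+\tau_3)/2$ and $q=(z_2+z_3)/(1+z_2z_3)$. By continuity, \eqref{eq:closed} holds for all triples. For $0<z\le1$ and $q>0$, one has $J\le1$ and
\begin{equation}\label{eq:elast}
\begin{aligned}
z\,\partial_z\log J&=1+\frac z{z+q}-\frac{zq}{1+zq}\in(0,2),\\
q\,\partial_q\log J&=\frac{1-z^2}{1+z^2+z(q+q^{-1})}\in\Big[0,\frac{1-z}{1+z}\Big].
\end{aligned}
\end{equation}

Suppose that $\Delta\ge3/4$, so that \eqref{eq:closed} is at least $7$. Since $z_1\le1$, this forces $e^{2\tau}\ge7$. We have
\[
\bar t=\sinh\tau\cosh\frac{\tau_2-\tau_3}2\ge\sinh\tau,\qquad q=\frac{2\bar t}{\sinh2\tau}.
\]
So $\tau$ lies in the interval $I=[\frac12\log7,\operatorname{arsinh}\sqrt2]$, and the hypotheses give
\[
z_1\le\hat z(\tau):=\exp\Big(-\operatorname{arsinh}\frac{\sinh\tau}5\Big),\qquad q\le\hat q(\tau):=\frac{2\sqrt2}{\sinh2\tau}.
\]
By \eqref{eq:elast}, $F(\tau):=e^{2\tau}J(\hat z(\tau),\hat q(\tau))\ge7$. On $I$ we have
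\[
\tfrac23<\hat z<1,\qquad|(\log\hat z)'|\le\tfrac{\sqrt3}5,\qquad|(\log\hat q)'|=2\coth2\tau\le\tfrac{25}{12}.
\]
Using \eqref{eq:elast} again, $(\log F)'\ge2-\frac{2\sqrt3}5-\frac5{12}>0$ on $I$. So $F\ge7$ at the right end of $I$. But there $F$ is the value of \eqref{eq:closed} at $(-\sqrt2/5,\sqrt2,\sqrt2)$, which is less than $7$ by \eqref{eq:compare}. This is a contradiction.
\end{proof}

\end{document}
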